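# A Müntz Criterion for the Bang-Bang Principle of the Heat Equation with Random Compact Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time optimal internal control of the heat equation in a smooth bounded domain of $\mathbb R^n$, $n\ge2$, when the control set is the compact ellipsoid $U=\{\sum c_ia_ig_i:\sum c_i^2\le1\}$. The profiles $g_i$ are independent copies of a quantitatively nondegenerate Gaussian function. The amplitudes $1=a_1\ge a_2\ge\cdots>0$ satisfy $\sum\sqrt{a_i}<\infty$. The Dirichlet eigenvalues $\lambda_j$ are assumed to satisfy a weak gap condition, which we verify for a $C^\infty$-dense set of domains. Let $D(k)$ be the number of amplitudes above $e^{-k}$. We prove the following almost sure alternative. If $\sum_k1/\lambda_{kD(k)}$ converges, the equation is null controllable from every time set of positive measure, and all time optimal controls, for all targets, take extreme values in $U$. If the series diverges, the final state determines both the control and the initial state. In that case no nonzero state can be steered to zero, and the bang-bang principle fails.

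## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a smooth bounded domain and let $\omega\subset\Omega$ be open and nonempty. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(\Omega)$, and $y(t;u,y_0)$ for the solution of
$$
y_t-\Delta y=\chi_\omega u\ \text{ in }\Omega\times(0,\infty),\qquad y=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0. \tag{1.1}
$$
Given a closed bounded control set $U\subset L^2(\Omega)$, let $\mathcal U_{ad}$ consist of the measurable maps $[0,\infty)\to U$. For a nonempty target $S\subset L^2(\Omega)$, the time optimal control problem is
$$
\mathbf{(P)}\qquad T^*=\inf\{t\ge0:\ y(t;u,y_0)\in S,\ u\in\mathcal U_{ad}\}.
$$
A control $u^*\in\mathcal U_{ad}$ is optimal if $y(T^*;u^*,y_0)\in S$.

Wang [18] proved that optimal controls satisfy $u^*(t)\in\partial U$ almost everywhere, with no further assumption on $U$ or $S$. This says nothing when $U$ is compact, since then $\partial U=U$. The meaningful statement for a compact convex set is that $u^*(t)$ is an extreme point. We ask: *how thin can the control set become before this bang-bang principle breaks down?*

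We answer this exactly for ellipsoids in random position. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues, with orthonormal eigenfunctions $e_j$. Put $\mathbf X_r=\operatorname{span}\{e_j:\lambda_j\le r\}$ and $N(r)=\dim\mathbf X_r$. The control set is
$$
U=\Big\{\sum_{i\ge1}c_ia_ig_i:\ \sum_{i\ge1}c_i^2\le1\Big\}, \tag{1.2}
$$
under the following assumptions.

**(A)** $1=a_1\ge a_2\ge\cdots>0$ and $\sum_i\sqrt{a_i}<\infty$.

**(N)** The $g_i$ are independent, identically distributed, centered Gaussian elements of $L^2(\Omega)$. For some $C_0$ and all large $r$,
$$
\mathbb E\langle\chi_\omega g_1,\varphi\rangle^2\ge e^{-2C_0\sqrt r}\|\varphi\|^2\qquad(\varphi\in\mathbf X_r).
$$

**(G)** There is an integer $q\ge1$ with $\lambda_{j+q}-\lambda_j\ge\exp(-\lambda_j^{1/3})$ for all $j$.

Condition (N) holds, for every $\omega$, when $g_1=\sum_jj^{-1}\xi_je_j$ with independent standard Gaussians $\xi_j$. Indeed, for a unit vector $\varphi\in\mathbf X_r$ the expectation is at least $N(r)^{-2}\|\chi_\omega\varphi\|^4$, and the spectral inequality of [8], [9] gives $\|\chi_\omega\varphi\|\ge ce^{-C\sqrt r}$. Condition (G) can be achieved by an arbitrarily small smooth deformation of any $\Omega$ (Theorem 5.1).

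Almost surely $\sum\sqrt{a_i}\|g_i\|<\infty$, and so $U$ is compact. Let $|u|_U$ be the least $\ell^2$ norm of a sequence $c$ with $u=\sum c_ia_ig_i$. This is a Hilbert norm on the span of $U$, and the extreme points of $U$ are those with $|u|_U=1$.

Set $D(s)=\#\{i:a_i>e^{-s}\}$. Our main result is that, under (A), (N) and (G), the bang-bang principle holds almost surely, for all initial states and targets, if
$$
\sum_{k\ge1}\frac1{\lambda_{kD(k)}}<\infty, \tag{1.3}
$$
and fails almost surely otherwise. For constant $D$, which corresponds to finitely many profiles, (1.3) is the classical Müntz condition. For a real parameter $b$, take for large $i$
$$
a_i=\exp\big(-i^{2/(n-2)}(\log i)^{-b}\big)\quad(n\ge3),\qquad a_i=\exp\big(-\exp(i(\log i)^{-b})\big)\quad(n=2). \tag{1.4}
$$
Then $\lambda_{kD(k)}$ is comparable to $k(\log k)^{b(n-2)/n}$ and to $k\log k\,(\log\log k)^b$, respectively. Hence (1.3) holds exactly when $b>n/(n-2)$ for $n\ge3$, and exactly when $b>1$ for $n=2$.

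In physical terms, the body is heated by a bank of heaters with shapes $g_i$ and powers $a_i$. At accuracy $e^{-k}$ only $D(k)$ of them matter, and each can adjust about $k$ modes. Together they handle the frequencies up to $\lambda_{kD(k)}$, and the higher modes need a time $1/\lambda_{kD(k)}$ to lose another factor $e$. Condition (1.3) says that these times have a finite sum.

The two halves of the result come from two opposite properties of (1.1). The first holds almost surely when the series converges.

**(C)** *For every $T>0$ and every $E\subset[0,T]$ of positive measure there is a constant $L$ with the following property. For each $y_0$, some control $u$, vanishing for $t\notin E$ and with $|u(t)|_U\le L\|y_0\|$ a.e., gives $y(T;u,y_0)=0$.*

The second holds almost surely when the series diverges.

**(B)** *If $T>0$, $|u(t)|_U$ is essentially bounded on $(0,T)$, and $y(T;u,y_0)=0$, then $y_0=0$ and $u=0$ a.e. on $(0,T)$.*

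Thus there is no intermediate regime, and in particular no positive finite minimal time of null controllability.

The criterion concerns almost all profiles, not all of them, and we do not prove it for domains violating (G). However, no special choice of profiles can gain much. On every smooth domain, the principle fails for all bounded sequences of profiles if $b\le0$ in (1.4) (Proposition 4.5).

We now recall earlier work. The passage from null controllability on measurable time sets to the bang-bang principle is due to Mizel and Seidman [12] and Wang [18]. It was developed further in [13] and [1], for balls of $L^2$ and for pointwise bounds. For a single profile in one dimension, the moment method is in [7]. The Müntz obstruction to null controllability with finitely many profiles in dimension $n\ge2$ is classical; see [2]. Lü and Wang [10] studied the existence of optimal controls for infinite rectangular control sets. The number of profiles needed for approximate controllability and stabilization is treated in [3], and optimal design with a prescribed rank in [17]. We know of no earlier necessary and sufficient condition of the type (1.3).

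Our proof of (C) uses the Lebeau–Robbiano iteration [8], as [18] does. Its new ingredient, Lemma 2.3, is related to the singular value bounds for random block Krylov matrices in [5]. The exponent in [5] contains the logarithm of the inverse minimal gap, a loss which would destroy the exact criterion. We avoid it by a lattice counting argument, in the spirit of the net arguments of [14]. The proof of (B) is a multiscale, vector-valued form of Blaschke's uniqueness theorem. The construction for (G) uses Minami's estimate [11], with the proof of Combes, Germinet and Klein [6].

Section 2 proves (C) and Section 3 proves (B). Section 4 contains the main results on (P). Section 5 deals with (G).

## 2. The null controllability (C)

The aim of this section is the following result.

**Theorem 2.1.** *Assume (A), (N), (G) and (1.3). Then (C) holds almost surely.*

We shall use three classical facts.

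* **Weyl's law** [15]: $N(r)=c_\Omega r^{n/2}+O(r^{(n-1)/2})$ with $c_\Omega>0$.
* **The Müntz distance formula** [4]: for finitely many distinct $\mu_l>0$, the functions $e^{-\mu_lt}$ have a biorthogonal family in $L^2(0,\infty)$ whose $j$-th member has norm $\sqrt{2\mu_j}\prod_{l\ne j}(\mu_l+\mu_j)/|\mu_l-\mu_j|$.
* **Remez's inequality** [4]: if $P$ is a real polynomial of degree at most $d$ and $F$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|F|)^d\sup_F|P|$.

Throughout Sections 2 and 3, $r$ is large, $N=N(r)$, $r_\nu=2^\nu$, and $b_{ij}=\langle\chi_\omega g_i,e_j\rangle$. Let
$$
K(r)=\#\{k\ge1:\ kD(k)\le N(r)\}.
$$
This is the counting function of the sequence $(\lambda_{kD(k)})$. Therefore
$$
\text{(1.3) holds}\iff\sum_\nu K(r_\nu)/r_\nu<\infty. \tag{2.1}
$$

Put $\eta=e^{-C_0\sqrt r}$. By (N), the array $(b_{ij})_{i,j\le N}$ has the law of $(b'_{ij}+\eta\gamma_{ij})$, where the $\gamma_{ij}$ are independent standard Gaussians, independent of $b'$. When we bound the probability that linear forms in the $b_{ij}$ are small, we condition on $b'$. The $b_{ij}$ are then independent, and
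$$
\mathbb P(|b_{ij}-w|\le x)\le x/\eta\qquad(w\in\mathbb R,\ x>0). \tag{2.2}
$$
Also, by Markov's inequality, with probability at least $1-C/r$,
$$
\sum_{i\le N}\|g_i\|^2\le r^{2n}. \tag{2.3}
$$
On this event all row and column sums of $(|b_{ij}|)_{i,j\le N}$ are at most $r^{2n}$.

Call a set of integers *$p$-separated* if its distinct elements differ by at least $p$. Condition (G) enters only through the next lemma.

**Lemma 2.2.** *There is $A\ge1$ such that the following holds for large $r$. Let $p\ge q$ and $d\ge1$ be integers with $pd\le N$. Let $J\subset\{1,\dots,N\}$ be $p$-separated, with at most $d+1$ elements. Then, for $j\in J$,*
$$
\prod_{l\in J\setminus\{j\}}\frac{4r}{|\lambda_l-\lambda_j|}\le\Big(\frac{AN}{pd}\Big)^d\exp\Big(Ar^{-1/6}\frac Np\Big).
$$

**Proof.** Weyl's law gives a constant $C_1\ge1$ with
$$
|l-j|\le C_1N\big(|\lambda_l-\lambda_j|/r+r^{-1/2}\big)\qquad(j,l\le N).
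$$
At most $4C_1Nr^{-1/2}/p$ indices $l\in J\setminus\{j\}$ satisfy $|l-j|\le2C_1Nr^{-1/2}$. By (G), each of them contributes a factor at most $4re^{r^{1/3}}\le e^{2r^{1/3}}$.

Every other factor is at most $8C_1N/|l-j|$. The $s$-th nearest element of $J\setminus\{j\}$ is at distance at least $sp/2$ from $j$. So these factors have product at most $\prod_{s\le d}16C_1N/(sp)\le(16eC_1N/(pd))^d$. ∎

**Lemma 2.3.** *Let $p$ be an integer with $q\le p\le N/3$. For $x\in\mathbb R^N$ put*
$$
[x]=\max_{i\le3p}\Big\|\sum_{j\le N}x_jb_{ij}e^{-(\lambda_j+r)t}\Big\|_{L^2(0,\infty)}.
$$
*With probability at least $1-C/r$, (2.3) holds and*
$$
\max_j|x_j|\le\exp\big(C(N/p+r^{2/3})\big)\,[x]\qquad\text{for all }x\in\mathbb R^N.
$$
*Here $C$ does not depend on $r$ or $p$.*

**Proof.** *Step 1: one integer vector.* Put $R=2r^{2n}$. Fix $z\in\mathbb Z^N$ with exactly $s\ge1$ nonzero entries. List its support in increasing order and distribute it cyclically into sets $J_1,\dots,J_p$. These sets are $p$-separated and have at most $\lfloor s/p\rfloor+1$ elements.

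By the distance formula, Lemma 2.2 and the inequality $\log x\le\sqrt x$, each family $(e^{-(\lambda_j+r)t})_{j\in J_\alpha}$ has a biorthogonal family with norms at most
$$
\Theta_s=2\sqrt r\exp\Big(A\frac Np\big(\sqrt{s/N}+r^{-1/6}\big)\Big).
$$
Assign $J_\alpha$ to the three rows $i=\alpha,\ \alpha+p,\ \alpha+2p$. If $[z]\le R$, testing row $i$ against this biorthogonal family gives
$$
|z_jb_{ij}+w_{ij}|\le R\Theta_s\qquad(j\in J_\alpha),
$$
where $w_{ij}$ depends only on the $b_{il}$ with $l\notin J_\alpha$. Independence and (2.2) now yield
$$
\mathbb P([z]\le R)\le\prod_{z_j\ne0}(\Gamma_s/|z_j|)^3,\qquad\Gamma_s=R\Theta_s/\eta.
$$

*Step 2: a union bound.* Let $W_s=\lceil(4rN\Gamma_s^3)^2\rceil$. Call $z$ *large* if at least half of its $s$ nonzero entries have modulus at least $W_s$. Since $\sum_{l\in\mathbb Z\setminus\{0\}}l^{-2}<4$, the probability that some large $z$ has $[z]\le R$ is at most
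$$
\sum_{s\ge1}N^s\Gamma_s^{3s}W_s^{-s/2}4^s\le\sum_{s\ge1}r^{-s}\le2/r.
$$
Assume from now on that there is no such $z$ and that (2.3) holds.

*Step 3: real vectors.* Let $[x]\le1$. Put $\delta_0=1$ and $s_l=\#\{j:|x_j|\ge\delta_l\}$, and put $\delta_{l+1}=W_{s_l}\delta_l$ as long as $s_l>0$.

Round the entries of $x/\delta_l$ towards zero. The resulting integer vector $z$ has $s_l$ nonzero entries, and $[z]\le1+r^{2n}\le R$. So $z$ is not large, which means that $s_{l+1}<s_l/2$.

Hence $s_l\le2^{-l}N$, and the process stops after at most $1+\log_2N$ steps. Consequently
$$
\log\max_j|x_j|\le\sum_l\log W_{s_l}\le C\sum_{l\le\log_2N}\Big(\frac Np\big(2^{-l/2}+r^{-1/6}\big)+\sqrt r\Big)\le C\Big(\frac Np+r^{2/3}\Big).
$$
The lemma follows by homogeneity. ∎

**Lemma 2.4.** *Let $r,Q\ge1$ and $\tau=2Q/r$. Let $\mathcal O:\mathbf X_r\to\mathbb R^m$ be linear, of norm at most one, with*
$$
\|\varphi\|\le e^Q\|e^{-rt}\mathcal Oe^{t\Delta}\varphi\|_{L^2(0,\infty)}\qquad(\varphi\in\mathbf X_r).
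$$
*If $F\subset[0,\tau]$ is measurable and $|F|\ge\tau/2$, then, with an absolute constant $C$,*
$$
\|\varphi\|\le re^{CQ}\int_F|\mathcal Oe^{t\Delta}\varphi|\,dt\qquad(\varphi\in\mathbf X_r).
$$

**Proof.** The $L^2$ norm over $t>\tau$ is at most $e^{-2Q}\|\varphi\|$. So there is a unit vector $\zeta\in\mathbb R^m$ such that $h(t)=\zeta\cdot\mathcal Oe^{t\Delta}\varphi$ satisfies $\|\varphi\|\le2e^Q\sup_{[0,\tau]}|h|$.

Let $d=\lceil32e^2Q\rceil$. On $[0,\tau]$, the function $h$ differs from its Taylor polynomial of degree $d-1$ by at most $(r\tau)^d\|\varphi\|/d!\le(16e)^{-d}\|\varphi\|$. On a subset of $F$ of measure at least $\tau/4$ we have $|h|\le\frac4\tau\int_F|h|$. Remez's inequality gives
$$
\sup_{[0,\tau]}|h|\le16^d\,\frac4\tau\int_F|h|+2e^{-d}\|\varphi\|.
$$
Since $4e^{Q-d}\le1/2$, the last term can be absorbed. ∎

The plan for Theorem 2.1 is the following. At stage $\nu$ we remove the frequencies below $r_\nu$ with about $N(r_\nu)/k_\nu$ profiles, where $k_\nu$ is essentially $K(r_\nu)$. This choice balances the cost in Lemma 2.3 against the smallness of the amplitudes, so that both are $e^{O(k_\nu)}$. Free decay repays this cost in a time $O(k_\nu/r_\nu)$, and these times are summable by (2.1).

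**Proof of Theorem 2.1.** *Step 1: parameters.* Put
$$
k_\nu=K(r_\nu)+\lceil r_\nu^{2/3}\rceil,\qquad p_\nu=\lfloor N(r_\nu)/(3k_\nu)\rfloor.
$$
Then $\sum k_\nu/r_\nu<\infty$. Since $n\ge2$, we have $N(r)\ge cr$, and so $p_\nu\to\infty$. Since $k_\nu>K(r_\nu)$, we have $3p_\nu\le D(k_\nu)$. Thus $a_i>e^{-k_\nu}$ for $i\le3p_\nu$.

If $N(2r)\le C'N(r)$, the monotonicity of $D$ gives $K(r)\ge\lfloor K(2r)/C'\rfloor$. Hence $k_{\nu+1}\le C_2k_\nu$ for a constant $C_2$.

Define $\mathcal O_\nu\varphi=r_\nu^{-n}(\langle\chi_\omega g_i,\varphi\rangle)_{i\le3p_\nu}$ on $\mathbf X_{r_\nu}$. By Lemma 2.3 and the Borel–Cantelli lemma, almost surely $\mathcal O_\nu$ satisfies the hypotheses of Lemma 2.4 for all large $\nu$, with $Q=C_3k_\nu$. Fix such a sample and put $\tau_\nu=2C_3k_\nu/r_\nu$. The rest of the proof is deterministic.

*Step 2: one stage.* Let $\nu$ be large and suppose that $|E\cap[t,t+\tau_\nu]|\ge\tau_\nu/2$. Let $\Pi_\nu$ be the orthogonal projection onto $\mathbf X_{r_\nu}$. Lemma 2.4 and the Hahn–Banach theorem give a function $c$ with values in $\mathbb R^{3p_\nu}$, vanishing outside $E\cap[t,t+\tau_\nu]$, such that $|c(s)|\le e^{Ck_\nu}\|y(t)\|$ and
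$$
\int_t^{t+\tau_\nu}e^{(t+\tau_\nu-s)\Delta}\mathcal O_\nu^*c(s)\,ds=-e^{\tau_\nu\Delta}\Pi_\nu y(t).
$$
Take $u=r_\nu^{-n}\sum_ic_ig_i$. Then $\Pi_\nu\chi_\omega u=\mathcal O_\nu^*c$, $\|u\|\le|c|$ and $|u|_U\le e^{k_\nu}|c|$. So, for a constant $C_4$,
$$
\Pi_\nu y(t+\tau_\nu)=0,\qquad|u(s)|_U\le e^{C_4k_\nu}\|y(t)\|,\qquad\|y(t+\tau_\nu)\|\le e^{C_4k_\nu}\|y(t)\|. \tag{2.4}
$$
Put $\sigma_\nu=\tau_\nu+C_4(C_2+1)k_\nu/r_\nu$. If the control is zero between $t+\tau_\nu$ and a time $t'\ge t+\sigma_\nu$, then
$$
\|y(t')\|\le e^{-C_4k_{\nu+1}}\|y(t)\|. \tag{2.5}
$$

*Step 3: placing the stages in $E$.* By the Lebesgue density theorem, there are a compact set $E'\subset E$ of positive measure and $h_0>0$ such that $|E\cap[t,t+h]|\ge h/2$ for $t\in E'$ and $0<h\le h_0$. Choose a large $\nu_0$ with $\sum_{\nu\ge\nu_0}\sigma_\nu<\min(h_0,|E'|)$. Set
$$
t_{\nu_0}=\min E',\qquad t_{\nu+1}=\min\big(E'\cap[t_\nu+\sigma_\nu,\infty)\big).
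$$
The last set is never empty. Otherwise $E'$ would be covered by intervals of total length less than $|E'|$.

Apply Step 2 at each time $t_\nu$, and use the zero control elsewhere. By (2.4) and (2.5), $|u|_U\le e^{C_4k_{\nu_0}}\|y_0\|$ in the first stage and $|u|_U\le\|y_0\|$ in all later stages. Moreover $y(t_\nu)\to0$. By continuity, $y$ vanishes at the time $\lim t_\nu\le T$, and hence at $T$. ∎

## 3. The backward uniqueness (B)

We now treat the divergent case.

**Theorem 3.1.** *Assume (A), (N) and (G), and suppose that the series in (1.3) diverges. Then (B) holds almost surely.*

With one profile, a vanishing final state forces the Laplace transform of the control to be very small at the eigenvalues. With many profiles, each eigenvalue gives only one linear relation among the transforms. The next lemma shows that these relations still act on every component like a zero of order proportional to $k$.

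**Lemma 3.2.** *There are constants $\theta\in(0,e^{-4})$ and $\beta\in(0,1/2)$ with the following property. Let $r$ be large, and let $k,m$ be positive integers with $r^{2/3}\le k\le r$ and $mk\le N$. Then, with probability at least $1-C/r$, the following holds. Whenever $H_1,\dots,H_m$ are holomorphic and bounded by $1$ in the disc $|z-r|<r$, are real on the real axis, and satisfy*
$$
\Big|\sum_{i\le m}b_{ij}H_i(\lambda_j)\Big|\le e^{-k/5}\qquad(r/2\le\lambda_j\le r), \tag{3.1}
$$
*we have $|H_i(z)|\le e^{-\beta k}$ for $|z-r|\le\theta r$ and all $i\le m$.*

**Proof.** Put $A_1=17A$ and $\theta=(4A_1)^{-2}$. Choose $\beta>0$ so small that
$$
\beta\le\theta/96,\qquad\beta\log(1/\theta)\le1/5,\qquad\theta N(r)\ge8q\beta r\ \text{ for large }r.
$$
Let $d=\lfloor\beta k\rfloor$, $\delta=(2A_1)^{-2d}$ and $I=\{j:(1-\theta)r\le\lambda_j\le r\}$. By Weyl's law, $\#I\ge\theta N/2$. For $m$-tuples $P$ of real polynomials of degree at most $d$, define
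$$
\|P\|_\theta=\max_i\max_{|z-r|\le\theta r}|P_i(z)|,\qquad\|P\|_b=\max_{j\in I}\Big|\sum_ib_{ij}P_i(\lambda_j)\Big|.
$$

*Step 1: one tuple.* Fix $P$ with $\|P\|_\theta=1$, and an index $i$ at which this norm is attained. We claim that $|P_i(\lambda_j)|\ge A_1^{-d}$ for at least half of the $j\in I$.

Suppose not, and put $p=\lfloor\theta N/(4d)\rfloor$, so that $p\ge\max(q,\theta N/(8d))$. More than $pd$ indices violate the inequality, so they contain a $p$-separated set of $d+1$ elements. Lagrange interpolation at the corresponding eigenvalues and Lemma 2.2 give, for large $r$,
$$
1\le(d+1)A_1^{-d}\Big(\frac\theta2\Big)^d\Big(\frac{8A}\theta\Big)^d\exp\big(8Adr^{-1/6}/\theta\big)\le\Big(\frac{16A}{A_1}\Big)^d<1.
$$
This contradiction proves the claim.

Since $k\ge r^{2/3}$, we have $2/\eta\le2^d$ for large $r$. Conditioning on the rows other than $i$ and using (2.2), we get
$$
\mathbb P(\|P\|_b\le2\delta)\le(2\delta A_1^d/\eta)^{\#I/2}\le\delta^{\theta N/8}.
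$$

*Step 2: all tuples.* The space of tuples has dimension $m(d+1)\le2\beta N$. Its unit sphere therefore has a $\delta^2$-net with at most $(3\delta^{-2})^{2\beta N}\le\delta^{-\theta N/16}$ points. Except with probability $\delta^{\theta N/16}\le1/r$, all these points have $\|P\|_b>2\delta$.

On the event (2.3) we have $\|P\|_b\le r^{2n}\|P\|_\theta$ for all $P$, and $r^{2n}\delta^2\le\delta$. So, with probability at least $1-C/r$, (2.3) holds and
$$
\|P\|_\theta\le\delta^{-1}\|P\|_b\qquad\text{for all }P. \tag{3.2}
$$

*Step 3: holomorphic functions.* Let $P_i$ be the Taylor polynomial of $H_i$ of degree $d$ at $r$. Then $|H_i-P_i|\le\theta^d$ for $|z-r|\le\theta r$. Since $e^{-k/5}\le\theta^d$, (3.1) gives $\|P\|_b\le(1+r^{2n})\theta^d$. As $\theta^d/\delta=4^{-d}$, (3.2) shows that on this disc
$$
|H_i|\le(2+r^{2n})4^{-d}\le e^{-\beta k}
$$
for large $r$. ∎

We apply the lemma in the nested discs $\mathcal D_\nu=\{|z-r_\nu|<r_\nu\}$, going from large scales to small ones. Each scale improves the bound on the Laplace transforms by a factor $\exp(-ck\operatorname{Re}z/r)$, which corresponds to a delay $ck/r$ in time. When the series diverges, these delays fill the whole interval $(0,T)$.

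**Proof of Theorem 3.1.** *Step 1: preparation.* By (2.1), the numbers $x_\nu=\min(1,K(r_\nu)/r_\nu)$ have a divergent sum. The numbers $x'_\nu=x_\nu/(1+x_1+\dots+x_\nu)$ tend to zero and still have a divergent sum. Let $k_\nu=\lfloor x'_\nu r_\nu\rfloor$ if this integer is at least $r_\nu^{2/3}$, and $k_\nu=0$ otherwise. Then
$$
k_\nu D(k_\nu)\le N(r_\nu),\qquad k_\nu/r_\nu\to0,\qquad\sum_\nu k_\nu/r_\nu=\infty. \tag{3.3}
$$
Almost surely, $\sum\sqrt{a_i}\|g_i\|<\infty$, and the conclusion of Lemma 3.2 holds with $(r,k,m)=(r_\nu,k_\nu,D(k_\nu))$ for all large $\nu$ with $k_\nu\ne0$. Fix such a sample.

Let $T,u,y_0$ be as in (B). Write $u(t)=\sum c_i(t)a_ig_i$ with the coefficients of least $\ell^2$ norm, which are measurable in $t$. By scaling, we may assume that $\|y_0\|\le1$ and $\|c_i\|_{L^1(0,T)}\le1$ for all $i$. The entire functions
$$
F_i(z)=\int_0^Te^{-z(T-t)}c_i(t)\,dt
$$
are bounded by $1$ for $\operatorname{Re}z\ge0$. The condition $y(T)=0$ gives
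$$
\Big|\sum_ia_ib_{ij}F_i(\lambda_j)\Big|\le e^{-T\lambda_j}\qquad(j\ge1). \tag{3.4}
$$
Put $\ell_i=\log(1/a_i)\ge0$, and let $\mathcal S(\nu,\rho)$ be the statement
$$
\log|F_i(z)|\le\Big(\frac{\ell_i}{8r_\nu}-\rho\Big)\operatorname{Re}z\qquad\text{for all }z\in\mathcal D_\nu\text{ and all }i.
$$
It is true for $\rho=0$, and it becomes weaker as $\rho$ decreases.

*Step 2: descending one scale.* Fix $T'\in(0,T)$ and put $\kappa=1/(2\log(1/\theta))\le1/8$. We claim that there is $\nu_0$ such that
$$
\mathcal S(\nu,\rho)\ \Longrightarrow\ \mathcal S(\nu-1,\ \rho+\kappa\beta k_\nu/r_\nu)\qquad(\nu>\nu_0,\ 0\le\rho\le T'). \tag{3.5}
$$
This is clear if $k_\nu=0$. Otherwise write $r=r_\nu$, $k=k_\nu$, $m=D(k)$, and $H_i(z)=a_ie^{\rho z}F_i(z)$.

In $\mathcal D_\nu$ we have $\operatorname{Re}z<2r$, so $\mathcal S(\nu,\rho)$ gives $|H_i|\le a_i^{3/4}\le1$. For $i>m$ we have $a_i\le e^{-k}$. Hence, by (3.4), for $r/2\le\lambda_j\le r$,
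$$
\Big|\sum_{i\le m}b_{ij}H_i(\lambda_j)\Big|\le e^{-(T-T')r/2}+e^{-k/4}\sum_i\sqrt{a_i}\|g_i\|\le e^{-k/5}.
$$
The last inequality holds for large $\nu$ because $r^{2/3}\le k=o(r)$. Lemma 3.2 gives $|H_i|\le e^{-\beta k}$ for $|z-r|\le\theta r$ and $i\le m$. The same bound holds for $i>m$, since then $a_i^{3/4}\le e^{-3k/4}$.

Consider the subharmonic function
$$
v_i(z)=\log|F_i(z)|+\Big(\rho-\frac{\ell_i}{8r}\Big)\operatorname{Re}z.
$$
It is at most $0$ in $\mathcal D_\nu$, and at most $\ell_i-\beta k$ for $|z-r|\le\theta r$. By the three circles theorem,
$$
v_i(z)\le-(\beta k-\ell_i)_+\min\Big(1,\ 2\kappa\log\frac r{|z-r|}\Big)\qquad(z\in\mathcal D_\nu).
$$
For $z\in\mathcal D_{\nu-1}$ we have $|z|^2<r\operatorname{Re}z$, and so $|1-z/r|^2\le1-\operatorname{Re}z/r$. The minimum above is then at least $\kappa\operatorname{Re}z/r$. Therefore
$$
v_i(z)\le\kappa(\ell_i-\beta k)\operatorname{Re}z/r\qquad(z\in\mathcal D_{\nu-1}).
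$$
Since $1/(8r)+\kappa/r\le1/(8r_{\nu-1})$, this proves (3.5).

*Step 3: conclusion.* Let $\nu\ge\nu_0$. Start from $\mathcal S(\nu',0)$ with $\nu'$ large and apply (3.5) repeatedly, replacing $\rho$ by $T'$ whenever it exceeds $T'$. By (3.3) we obtain $\mathcal S(\nu,T')$.

The discs $\mathcal D_\nu$ exhaust the right half-plane. Letting $\nu\to\infty$ and then $T'\to T$, we find that
$$
e^{Tz}F_i(z)=\int_0^Te^{zt}c_i(t)\,dt
$$
is bounded by $1$ for $\operatorname{Re}z>0$. It is also bounded by $1$ for $\operatorname{Re}z\le0$, and it tends to $0$ as $z\to-\infty$ along the real axis. By Liouville's theorem it vanishes identically. Thus every $c_i$ is zero. Then $e^{T\Delta}y_0=0$, and so $y_0=0$. ∎

## 4. The bang-bang principle for time optimal control

We now apply (C) and (B) to the problem (P). Uniqueness of an optimal control is understood almost everywhere on $[0,T^*]$.

**Theorem 4.1.** *Let $U$ be given by (1.2), and assume (A), (N), (G) and (1.3). Almost surely, the following hold for every $y_0$ and every nonempty $S$.*

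1. *Every optimal control satisfies $|u^*(t)|_U=1$ for almost all $t\in[0,T^*]$.*
2. *If $S$ is convex, there is at most one optimal control.*
3. *If $S$ is closed and contains $0$, there is an optimal control.*

**Proof.** Fix a sample for which (C) holds. For the first two parts we follow the time shift argument of [18].

(1) Suppose that $|u^*(t)|_U\le1-\varepsilon$ on a set $E\subset[\delta_0,T^*]$ of positive measure, where $\varepsilon,\delta_0>0$. For $0<\delta<\delta_0$ put $h_\delta=y_0-y(\delta;u^*,y_0)$.

Start (1.1) from $h_\delta$ at time $\delta$, let it evolve freely until $\delta_0$, and apply (C) on $[\delta_0,T^*]$. This gives a control $w$, vanishing outside $E$, which brings the state to zero at $T^*$. It satisfies $|w|_U\le L\|h_\delta\|$, with $L$ independent of $\delta$.

Since $h_\delta\to0$, we have $|w|_U\le\varepsilon$ for small $\delta$. Then $(u^*+w)(\cdot+\delta)$ belongs to $\mathcal U_{ad}$ and steers $y_0$ to $y(T^*;u^*,y_0)$ in time $T^*-\delta$. This contradicts the definition of $T^*$.

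(2) The mean of two optimal controls is optimal. By (1), all three have norm $|\cdot|_U$ equal to one almost everywhere. The parallelogram law shows that the two controls agree.

(3) Free decay followed by (C) steers $y_0$ to $0$ with a control in $\mathcal U_{ad}$. So $T^*<\infty$. Take $T_l\to T^*$ and $u_l\in\mathcal U_{ad}$ with $y(T_l;u_l,y_0)\in S$. A subsequence of $(u_l)$ converges weakly in $L^2(0,T^*+1;L^2(\Omega))$. The limit has values in $U$, because $U$ is closed and convex. By parabolic compactness the states converge in $C([0,T^*+1];L^2(\Omega))$. Since $S$ is closed, the limit control is optimal. ∎

**Theorem 4.2.** *Let $U$ be given by (1.2). Assume (A), (N) and (G), and suppose that the series in (1.3) diverges. Almost surely, the following hold.*

1. *No $y_0\ne0$ can be steered to $0$ by a control in $\mathcal U_{ad}$.*
2. *Let $u\in\mathcal U_{ad}$, $T>0$ and $y_0$ be such that $y(t;u,y_0)\ne y_0$ for $0<t\le T$. Then, for the target $S=\{y(T;u,y_0)\}$, the optimal time is $T$ and $u$ is the unique optimal control.*

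*The hypothesis of (2) holds for every $u$ if $y_0\notin H_0^1(\Omega)$, and for $u=0$ if $y_0\ne0$.*

**Proof.** Fix a sample for which (B) holds. Part (1) is immediate.

Suppose that $y(T';v,y_0)=y(T;u,y_0)$ with $v\in\mathcal U_{ad}$ and $T'\le T$. The hypothesis excludes $T'=0$. Apply (B) on $(0,T')$ to the difference of $y(\cdot;v,y_0)$ and $y(\cdot+T-T';u,y_0)$. We get $y(T-T';u,y_0)=y_0$ and $v=u(\cdot+T-T')$ on $(0,T')$. Hence $T'=T$ and $v=u$ on $(0,T)$.

For the last assertion, note that $y(t;u,y_0)\in H^1_0(\Omega)$ for $t>0$, and that $\|e^{t\Delta}y_0\|<\|y_0\|$ for $t>0$ and $y_0\ne0$. ∎

Together these results give the criterion.

**Corollary 4.3.** *Let $U$ be given by (1.2), and assume (A), (N) and (G). Almost surely, the following are equivalent:*

* *the series (1.3) converges;*
* *property (C) holds;*
* *some nonzero initial state can be steered to zero by a control in $\mathcal U_{ad}$;*
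* *for all $y_0$ and $S$, every optimal control is an extreme point of $U$ at almost every time in $[0,T^*]$.*

**Remark 4.4.** The words "almost surely" cannot be dropped. If all the $g_i$ are equal, there is in effect one profile, and (C) fails whatever the amplitudes. If $\omega=\Omega$ and $g_i=e_i$, the state $e_1$ can be steered to zero, so (B) fails whatever the amplitudes.

Finally we return to an arbitrary control set $U$. Let $D_U(s)$ be the least dimension of a subspace $V$ such that $\operatorname{dist}(u,V)\le e^{-s}$ for all $u\in U$. Put $M(s)=\sum_{\lambda_j\le s}1/\lambda_j$. This is of order $\log s$ for $n=2$ and of order $s^{n/2-1}$ for $n\ge3$. The next result needs none of (A), (N), (G).

**Proposition 4.5.** *Let $U$ be closed, bounded and nonempty, with $\liminf_{s\to\infty}D_U(s)/M(s)<\infty$. Then there are $T>0$ and $y_0$ such that every $u\in\mathcal U_{ad}$ is optimal, with optimal time $T$, for the target $\{y(T;u,y_0)\}$.*

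**Proof.** Put $\|\varphi\|_*=\int_0^\infty\sup_{u\in U}|\langle\chi_\omega u,e^{t\Delta}\varphi\rangle|\,dt$ and $R=1+\sup_{u\in U}\|u\|$. Suppose that, for some $T\in(0,1/2]$ and $L>0$,
$$
\|e^{T\Delta}\varphi\|\le L\|\varphi\|_*\qquad\text{for all }\varphi. \tag{4.1}
$$
Let $s$ be large. Let $\Pi$ be the orthogonal projection onto a subspace of dimension at most $D_U(s)$ which is within $e^{-s}$ of every point of $\chi_\omega U$. Let $Y$ be spanned by the $e_j$ with $4LR<\lambda_j\le s/(2T)$. For $\varphi\in Y$ put $h_\varphi(t)=\Pi e^{t\Delta}\varphi$. Then
$$
\|\varphi\|_*\le R\int_0^\infty\|h_\varphi\|\,dt+\frac{e^{-s/2}}{\lambda_1}\|e^{T\Delta}\varphi\|,\qquad\int_T^\infty\|h_\varphi\|\,dt\le\frac{\|e^{T\Delta}\varphi\|}{4LR}.
$$
With (4.1) this gives $\|e^{T\Delta}\varphi\|\le2LR\int_0^T\|h_\varphi\|\,dt$. So $(\varphi,\psi)_Y=\int_0^\infty\langle h_\varphi,h_\psi\rangle\,dt$ is an inner product on $Y$. With respect to it, the map $\varphi\mapsto\int_0^\infty h_\varphi\,dt$ has norm at most $2\sqrt T$ and rank at most $D_U(s)$.

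Since $h_{(-\Delta)^{-1}\varphi}(t)=\int_t^\infty h_\varphi$, we have
$$
2\big((-\Delta)^{-1}\varphi,\varphi\big)_Y=\Big\|\int_0^\infty h_\varphi\,dt\Big\|^2.
$$
Taking traces gives $2\big(M(s/(2T))-M(4LR)\big)\le4TD_U(s)$. Hence $\liminf D_U/M\ge1/(2T)$.

It follows that, for a small $T$, (4.1) fails for every $L$. By the uniform boundedness principle, there is $y_0$ for which $\langle y_0,e^{T\Delta}\varphi\rangle$ is unbounded on $\{\|\varphi\|_*\le1\}$.

Suppose that $y(T-\tau;v,y_0)=y(T;u,y_0)$ with $0<\tau\le T$ and $u,v\in\mathcal U_{ad}$. Then
$$
|\langle y_0,(e^{(T-\tau)\Delta}-e^{T\Delta})\varphi\rangle|\le2\int_0^T\sup_{w\in U}|\langle\chi_\omega w,e^{t\Delta}\varphi\rangle|\,dt.
$$
Apply this to $e^{l\tau\Delta}\varphi$ and sum over $l\ge1$. We get $|\langle y_0,e^{T\Delta}\varphi\rangle|\le2(1+T/\tau)\|\varphi\|_*$, a contradiction. ∎

For the set (1.2) with (A) and any bounded sequence $(g_i)$, we have $D_U(s)\le D(3s)$ for large $s$. If $b\le0$ in (1.4), this is $O(M(s))$. So the zero control is optimal, with positive optimal time, for some initial state and target.

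## 5. The gap condition (G)

**Theorem 5.1.** *Let $\Omega_0\subset\mathbb R^n$ be a smooth bounded domain, $\ell\in\mathbb N$ and $\varepsilon>0$. There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^n$, with $\|\Phi-\mathrm{id}\|_{C^\ell}<\varepsilon$, such that the eigenvalues of $\Phi(\Omega_0)$ satisfy*
$$
\lambda_{j+1}-\lambda_j\ge\exp(-C\log^3\lambda_j)\qquad\text{for all large }j.
$$
*In particular, $\Phi(\Omega_0)$ satisfies (G).*

We use the spectral averaging inequality [16]. For a real symmetric matrix $H_0$, a vector $\psi$ and an interval $I$,
$$
\int_{\mathbb R}\psi^T\chi_I(H_0+v\psi\psi^T)\psi\,dv\le|I|. \tag{5.1}
$$

**Proof.** We may take $\ell$ large and $\varepsilon$ small. Let $\Omega$ be the image of $\Omega_0$ under any smooth diffeomorphism within $\varepsilon$ of the identity in $C^\ell$. Uniformly for these domains, $\lambda_1\ge c$, $N(r)\le Cr^{n/2}$ and $\|e_j\|_{C^2(\overline\Omega)}\le C\lambda_j^C$. All constants below are uniform in $\Omega$, and $r$ is large.

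Let $\mathbf n$ be the outer normal. With indices running up to $N(4r)$, put $\Lambda=\operatorname{diag}(\lambda_j)$ and $\psi(x)=(\partial_{\mathbf n}e_j(x))_j$ for $x\in\partial\Omega$. The size and the Lipschitz constant of $\psi$ are at most $r^C$. For a smooth vector field $X$, define
$$
B_X=\int_{\partial\Omega}(X\cdot\mathbf n)\,\psi\psi^T,\qquad Z_{ij}=\int_\Omega e_i\,X\cdot\nabla e_j.
$$
Green's formula gives $\int_\Omega\nabla e_i\cdot\nabla(X\cdot\nabla e_j)=\lambda_iZ_{ij}+(B_X)_{ij}$. Symmetrizing and using the divergence theorem, we obtain
$$
\begin{aligned}
\int_\Omega\big((\operatorname{div}X)I-\nabla X-\nabla X^T\big)\nabla e_i\cdot\nabla e_j&=-(B_X+\Lambda Z+Z^T\Lambda)_{ij},\\
\int_\Omega(\operatorname{div}X)e_ie_j&=-(Z+Z^T)_{ij}.
\end{aligned} \tag{5.2}
$$

*Step 1: reduction to a matrix.* Let $\xi=\|X\|_{C^1}\le1/r$, and let $\lambda'_j$ be the eigenvalues of $(\mathrm{id}+X)\Omega$. Write $\mu_j$ for the $j$-th smallest eigenvalue of a symmetric matrix. We claim that
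$$
|\lambda'_j-\mu_j(\Lambda-B_X)|\le Cr^2\xi^2\qquad(\lambda_j\le r). \tag{5.3}
$$
Pull the Dirichlet form and the $L^2$ form back to $H_0^1(\Omega)$, and call them $\mathfrak a$ and $\mathfrak b$. Their first order terms in $X$ are the left sides of (5.2), and their remainders are of relative size $O(\xi^2)$.

Write $w=w_1+w_2$ with $w_1\in\mathbf X_{4r}$ and $w_2\perp\mathbf X_{4r}$. The cross terms have relative size $O(\xi)$, so
$$
\mathfrak a(w)\ge(1-C\xi^2)\mathfrak a(w_1)+\tfrac34\mathfrak a(w_2),\qquad\mathfrak b(w)\le(1+C\xi^2)\mathfrak b(w_1)+\tfrac54\mathfrak b(w_2).
$$
Also $\tfrac34\mathfrak a(w_2)\ge2r\cdot\tfrac54\mathfrak b(w_2)$. By the min-max principle, restricting both forms to $\mathbf X_{4r}$ changes $\lambda'_j$ by $O(r\xi^2)$ when $\lambda_j\le r$.

We have $\|Z\|\le C\sqrt r\,\xi$. By (5.2), congruence by $I+Z$ turns the restricted forms into $\Lambda-B_X+O(r^2\xi^2)$ and $I+O(r\xi^2)$. This proves (5.3).

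*Step 2: the boundary sees approximate eigenvectors.* For $X(x)=x$, (5.2) gives the Rellich identity $B_X=2\Lambda+Z\Lambda-\Lambda Z$, with $\|Z\|\le C\sqrt r$. Let $w$ be a unit vector with $|(\Lambda-\mu)w|\le1/r$ for some real $\mu$. Then $w^TB_Xw\ge\lambda_1$, and so $\max_{\partial\Omega}|\psi\cdot w|\ge2c$ for a constant $c>0$.

Choose a sufficiently fine net $x_1,\dots,x_L$ in $\partial\Omega$, with $L\le r^C$, and put $\psi_l=\psi(x_l)$. Then every such $w$ satisfies
$$
\sum_l(\psi_l\cdot w)^2\ge c^2. \tag{5.4}
$$

*Step 3: opening gaps in the matrix.* Let $H(v)=\Lambda+\sum_lv_l\psi_l\psi_l^T$, with $v$ uniform in $[0,t]^L$. If $t$ is at most a sufficiently high power of $1/r$, then $\|H(v)-\Lambda\|\le1/r$. So (5.4) applies to all unit eigenvectors of $H(v)$. The number $n_I(v)$ of eigenvalues in an interval $I$ therefore satisfies
$$
n_I(v)\le c^{-2}\sum_l\psi_l^T\chi_I(H(v))\psi_l.
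$$
By (5.1), $\mathbb E\,n_I\le L|I|/(c^2t)$.

As in [6], let $v^{(l)}$ be obtained from $v$ by replacing $v_l$ with an independent copy. Rank one interlacing gives $n_I(v)-1\le n_I(v^{(l)})$. Integrating first in $v_l$, we get
$$
\mathbb E\,n_I(n_I-1)\le c^{-2}\sum_l\mathbb E\big[\psi_l^T\chi_I(H(v))\psi_l\;n_I(v^{(l)})\big]\le\Big(\frac{L|I|}{c^2t}\Big)^2.
$$
All eigenvalues of $H(v)$ lie within $tr^C$ of those of $\Lambda$. For $\sigma\le t$, there is therefore a fixed family of at most $tr^C/\sigma$ intervals of length $2\sigma$ such that any two eigenvalues at distance at most $\sigma$ lie in one of them. The probability of such a pair is at most $r^C\sigma/t$. Hence, for some $v$, all gaps of $H(v)$ exceed $\sigma=tr^{-C_5}$, where $C_5$ is a constant.

*Step 4: realizing the matrix.* Let $X_l$ be $\mathbf n(x_l)$ times a nonnegative bump of width $h$ centered at $x_l$, normalized by $\int_{\partial\Omega}X_l\cdot\mathbf n=1$. Put $X=-\sum_lv_lX_l$. Then
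$$
\|\Lambda-B_X-H(v)\|\le thr^C,\qquad\|X\|_{C^s}\le C_stLh^{1-n-s}\quad(s\ge0).
$$
Take for $h$ a fixed power of $1/r$ which makes the first bound at most $\sigma/8$. If $t\le r^{-C_6}$, with $C_6$ large, the error in (5.3) is also at most $\sigma/8$. We conclude that
$$
\lambda'_{j+1}-\lambda'_j\ge\tfrac12tr^{-C_5}\quad(\lambda_{j+1}\le r),\qquad\|X\|_{C^s}\le C_s\,t\,r^{C(s+1)}. \tag{5.5}
$$

*Step 5: iteration.* Starting from $\Omega_0$, apply (5.5) successively with $r=2^\nu$ and $t=t_\nu=e^{-\nu^3}$, for $\nu\ge\nu_0$. For every $s$, the $C^s$ norms of the vector fields are summable. For large $\nu_0$, the compositions therefore stay within $\varepsilon/2$ of the identity in $C^\ell$, and they converge in $C^\infty$ to a diffeomorphism $\Phi$.

The steps after the $\nu$-th multiply each eigenvalue by $1+O(t_\nu e^{-\nu^2})$. So the eigenvalues of $\Phi(\Omega_0)$ satisfy
$$
\lambda_{j+1}-\lambda_j\ge\tfrac14e^{-\nu^3}2^{-C_5\nu}\qquad\text{whenever }\lambda_{j+1}\le2^{\nu-1}\text{ and }\nu\ge\nu_0.
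$$
Taking the least such $\nu$ gives the stated bound. Condition (G) follows, with $q$ chosen large enough to cover the finitely many remaining indices. ∎
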